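# Blind Phaseless Short-Time Fourier Transform Recovery Without Genericity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ptychography and the characterization of ultra-short pulses both call for recovering a signal and an unknown window from the magnitude of their short-time Fourier transform. Bendory, Edidin and Eldar proved that a generic pair can be recovered, but such a theorem does not certify any given pair. In this paper, we replace genericity by explicit conditions. For lengths $N>W\ge2$ and unit step, we prove that every pair with nonzero entries is determined, up to trivial ambiguities, if and only if $N+W$ is odd. The same criterion, applied to each axis, holds in every dimension. In one dimension there are never more than two solutions, and for odd $N+W$ fewer than $3(N+W)$ measurements at random frequencies suffice.

In addition, we show that no such obstruction exists in continuous time. Two square-integrable signals are determined by their spectrogram, among all square-integrable pairs, provided that each begins with a regular edge and that they have no common gap. No smoothness is required away from the two leading edges.

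## I. Introduction

A far-field detector records the magnitude of a Fourier transform and loses its phase. A common remedy is to multiply the signal by overlapping shifts of a window and to record one intensity pattern per shift. The data form the phaseless short-time Fourier transform (STFT), or spectrogram. In *ptychography* the window is the illuminating probe [2], and in *blind frequency-resolved optical gating* (blind FROG) it is a second laser pulse [3]. In both cases the window is unknown.

For a known window, uniqueness holds under conditions that can be checked directly, such as the absence of zeros in the signal [4], [5]. For an unknown window, Bendory, Edidin and Eldar [1] showed that linearly many measurements determine a *generic* pair. As they note, genericity leaves out signals that matter in applications. Flat apertures, symmetric probes, real signals and pure phase objects all lie in proper algebraic subsets, so a generic theorem says nothing about them.

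We ask which pairs are actually determined. The trivial ambiguities are recalled in Proposition III.1. Our first main result, Theorem III.2, concerns the model of [1] with unit step, in any dimension. It shows that the absence of zero entries guarantees uniqueness exactly when the sizes of the signal and the window have opposite parity along every axis. Corollary III.3 reduces the number of measurements to a linear one.

Our second main result, Theorem III.5, concerns the continuous problem on the line. It applies to all piecewise analytic signals supported on intervals, and to much rougher signals as well. Its proof identifies the two signals near their leading edges and then extends this knowledge. The extension step is presented separately in Section IV.

The models are set up in Section II and the results are discussed in Section III. Proofs are given in Section V and Appendix B, and Appendix A collects the analytic tools.

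## II. Problem formulation

Let $d\ge1$ and $N_l>W_l\ge2$ for $l=1,\dots,d$. In the *discrete model*, the complex signal $x$ is indexed by the box $\prod_l\{0,\dots,N_l-1\}$ and the window $w$ by $\prod_l\{0,\dots,W_l-1\}$. Both are extended by zero. We observe the modulus of

$$Y(\omega,m)=\sum_n x[n]\,w[m-n]\,e^{-i\omega\cdot n},\qquad m\in\mathbb Z^d,\ \omega\in\mathbb R^d.\tag{II.1}$$

For $d=1$, the function $|Y(\cdot,m)|^2$ is a trigonometric polynomial of degree at most $W-1$. Hence, when $N\ge2W-1$, these data are equivalent to those of [1] with step $L=1$.

In the *continuous model*, $x,w\in L^2(\mathbb R)$ and we observe the modulus of

$$Y(\omega,t)=\int x(s)\,w(t-s)\,e^{-i\omega s}\,ds,\qquad \omega,t\in\mathbb R.\tag{II.2}$$

In either model, $x(\cdot)w(t-\cdot)$ is the *section* at $t$. A *solution* is any pair $(\tilde x,\tilde w)$ with the same measurements as $(x,w)$. In the discrete model it lives on the same boxes and may have zeros. In the continuous model it is an arbitrary element of $L^2(\mathbb R)\times L^2(\mathbb R)$.

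Throughout, we write $h=\overline w$ and

$$X_\tau(s)=x(s+\tau)\overline{x(s)},\qquad H_\tau(s)=h(s+\tau)\overline{h(s)}.$$

The autocorrelation of the section at $t$, evaluated at lag $\tau$, is $(X_\tau*H_\tau)(t-\tau)$. Therefore $(\tilde x,\tilde w)$ is a solution if and only if

$$\tilde X_\tau*\tilde H_\tau=X_\tau*H_\tau\qquad\text{for every }\tau.\tag{II.3}$$

In the continuous model this is an identity in $L^1$. It holds for almost every $\tau$ by Fubini's theorem, and then for every $\tau$ by continuity of translation. This reformulation is classical and underlies Wigner distribution deconvolution [6].

## III. Main results

We first recall the symmetries of the measurements; compare [1], [7].

**Proposition III.1.** *In both models, the measurements are preserved by*

$$(x,w)\mapsto\big(\lambda e^{i\xi\cdot s}x(s),\ \mu e^{i\xi\cdot s}w(s)\big),\qquad|\lambda\mu|=1,\ \xi\text{ real}.$$

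*In the continuous model they are also preserved by the shift $(x,w)\mapsto(x(\cdot-a),w(\cdot+a))$ and by the swap $(x,w)\mapsto(\overline w,\overline x)$.*

*Proof.* The first map multiplies each section by a unimodular constant. The second translates each section, and the third conjugates and reflects it. ∎

These maps generate the group of *trivial ambiguities*. Pairs in the same orbit are *equivalent*, and a pair is *determined* if every solution is equivalent to it. Note that the swap interchanges $x$ and $h$.

A discrete pair is *nonvanishing* if neither signal has a zero entry in its box. We can now state the first main result, which is proved in Section V-A.

**Theorem III.2.** *Consider the discrete model.*

1. *If $N_l+W_l$ is odd for every $l$, then every nonvanishing pair is determined.*
2. *If $N_l+W_l$ is even for some $l$, then some nonvanishing pair is not determined.*
3. *If $d=1$, then every nonvanishing pair has at most two solutions up to equivalence, whatever the parity.*

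The smallest instance of part 2 is given by the pairs

$$x=[1,1,1,1],\quad w=[1,2]\qquad\text{and}\qquad\tilde x=[1,2,1,2],\quad\tilde w=[1,1].$$

Only a few frequencies per section are needed. The next statement is proved in Section V-B.

**Corollary III.3.** *Let $d=1$, let $N+W$ be odd, and fix any nonvanishing pair. Draw five frequencies for each section $0\le m<W$, three for each $W\le m<N$, and one for each $N\le m\le N+W-2$, independently and uniformly in $[0,2\pi)$. With probability one, these $3(N+W)-1$ measurements determine the pair.*

Earlier discrete results assume genericity or randomness. In [7], almost all pairs are recovered under a band-limit, given both power spectra. In [1], about $10(N+W)$ measurements determine a generic pair, and [8] obtains about $4N+2W$ in a periodic model. The two-dimensional theory of [9] uses a random probe and prior information on its phase. The results of [1], [8], [9] allow larger steps, which we do not treat. On the other hand, Theorem III.2 covers every nonvanishing pair, and its condition on the sizes is sharp. The comparison of extreme coefficients and the use of product-type counterexamples have precedents in the radar ambiguity problem [10].

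We now turn to the continuous model.

**Definition III.4.** A function $x\in L^2(\mathbb R)$ has a *regular edge* of order $\alpha\ge0$ if $x=0$ on $(-\infty,0)$ and $x(s)=s^\alpha x_0(s)$ for small $s>0$, where $x_0$ is analytic near $0$ and $x_0(0)\neq0$.

The order need not be an integer, and $\alpha=0$ is a jump. Placing both edges at the origin costs nothing, since translating one signal only translates the measurements.

**Theorem III.5.** *Let $x,w\in L^2(\mathbb R)$ have regular edges, of arbitrary orders. Suppose that $\operatorname{supp}x\cup\operatorname{supp}w$ is an interval, bounded or not. Then $(x,w)$ is determined, among all pairs in $L^2(\mathbb R)\times L^2(\mathbb R)$, by the modulus of (II.2).*

The proof is given in Section V-C. Away from their edges, the signals may have jumps, zeros, or no regularity at all. They may also be equal or otherwise related.

By Plancherel's theorem, $2\pi|Y(\omega,t)|$ is the measurement of the pair $(\hat x,\hat w(-\cdot))$ at delay $\omega$ and frequency $-t$. The theorem therefore also applies to band-limited pulses, with the hypotheses imposed on these two spectra.

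Neither hypothesis can simply be dropped.

- *Gaps.* Let $f=1_{[0,1]}$ and $g(s)=sf(s)$. The inequivalent pairs $(f+f(\cdot-3),\,g)$ and $(f,\,g+g(\cdot-3))$ have the same sections up to translation. This is a continuous version of the sparse example recalled in [1].
- *No edges.* Let $x=e^{-as^2}$ and $w=e^{-bs^2}$ with $\operatorname{Re}a,\operatorname{Re}b>0$. Up to a constant factor, $|Y|$ is the exponential of a real quadratic form in $(\omega,t)$. This form has three parameters while $(a,b)$ has four, so continua of inequivalent Gaussian pairs share their measurements.

For the continuous problem, Bueckner proved uniqueness for almost every pair of polynomial multiples of a fixed Gaussian; see the account in [10]. Seifert, Stolz and Tasche [11] found nontrivial ambiguities of blind FROG and studied uniqueness when the power spectra are also measured. Theorem III.5 needs neither genericity nor additional measurements. It does not cover edges that vanish to infinite order, and we make no claim about stability in either model.

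## IV. Blind recovery of partially known signals

The recursion in [1] recovers each section from the entries that it shares with earlier sections. The following proposition is a continuous counterpart which requires no genericity. It is proved in Section V-D.

**Proposition IV.1.** *Let $(x,w)$ satisfy the hypotheses of Theorem III.5. If a solution coincides with $(x,w)$ on $(-\infty,\varepsilon)$ for some $\varepsilon>0$, then it is equivalent to $(x,w)$.*

In continuous time there is no next entry to solve for. Instead, if the signals are known up to a point $b$, the differences between two continuations satisfy a linear Volterra system. This system degenerates when the section at $b$ is proportional, near its ends, to its own conjugate reflection. Structured signals cannot avoid this situation: for two equal rectangular pulses it occurs at every $b$. Most of the proof is devoted to these points.

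## V. Proofs

### A. Proof of Theorem III.2

We identify $X_k$ with the polynomial $\sum_nx[n+k]\overline{x[n]}z^n$, and similarly for $H_k$. Then (II.3) reads $\tilde X_k\tilde H_k=X_kH_k$. In Steps 0–2 we take $d=1$ and put $D=N-W$.

**Step 0:** For $0\le k<W$, the constant and leading coefficients of $X_kH_k$ are

$$x[k]h[k]\,\overline{x[0]h[0]}\qquad\text{and}\qquad x[N-1]h[W-1]\,\overline{x[N-1-k]h[W-1-k]}.$$

Hence $\tilde x[k]$ and $\tilde h[k]$ are nonzero for $k<W$. Since $H_{W-1}$ and $\tilde H_{W-1}$ are nonzero constants, $\tilde X_{W-1}$ is a nonzero multiple of $X_{W-1}$. Thus the remaining entries of $\tilde x$ are nonzero as well. Define

$$r_n=\frac{\tilde x[n+1]\,x[n]}{\tilde x[n]\,x[n+1]},\qquad0\le n\le N-2.$$

For $n\le W-2$, the same expression formed with $h$ equals $1/r_n$ by the constant coefficients, and $1/r_{n+D}$ by the leading ones. So the sequence $r$ has period $D$.

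**Step 1:** Call a lag $0\le k<W$ *rigid* if $\tilde H_k$ is a constant multiple of $H_k$. Equivalently, $\tilde X_k$ is a constant multiple of $X_k$. Comparing consecutive coefficients, these two conditions read, respectively,

$$r_{n+k}\overline{r_n}=1\quad(0\le n\le W-2-k),\qquad\qquad r_{n+k}\overline{r_n}=1\quad(0\le n\le N-2-k).\tag{V.1}$$

The lag $W-1$ is always rigid, so

$$r_{n+W-1}\overline{r_n}=1,\qquad0\le n<D.\tag{V.2}$$

If the lag $W-1-j$ is rigid too, then (V.1) and (V.2) give $r_{n+j}=r_n$ for $0\le n<D$. Since $r$ has period $D$, it then has period $j$.

If $r$ is constant, then $|r_0|=1$ by (V.2). In that case $\tilde x[n]=\lambda r_0^nx[n]$ and $\tilde w[n]=\mu r_0^nw[n]$, where $|\lambda\mu|=1$ by the section at $0$. The solution is then equivalent to $(x,w)$.

**Step 2:** Suppose that $r$ is not constant. Then $D\ge2$, and the lag $k=W-2$ is not rigid. Rescale the four polynomials at this lag to have constant term one. Then $H_k=1+bz$ and $\tilde H_k=1+az$, with $a\ne b$ and $b/a=r_{W-2}\overline{r_0}$. Consequently,

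$$X_k=(1+az)G,\qquad\tilde X_k=(1+bz)G$$

for a polynomial $G=\sum G_nz^n$ of degree $D$.

Let $g_n$ be the ratio of the $n$th coefficients of $\tilde X_k$ and $X_k$. By (V.2),

$$\frac{G_n+bG_{n-1}}{G_n+aG_{n-1}}=g_n=\prod_{j=0}^{n-1}r_{j+W-2}\overline{r_j}=r_{W-2}\overline{r_{n-1}},\qquad1\le n\le D+1.$$

In particular $g_1=b/a$. The left-hand side now shows that, for $1\le n\le D$,

$$g_n=g_1\iff G_n=0\iff g_{n+1}=1.\tag{V.3}$$

We apply (V.3) at both ends. Taking $n=1$ gives $G_1=0$ and

$$r_{W-2}\overline{r_1}=1.\tag{V.4}$$

Next, periodicity and (V.2) give $g_D=r_{N-2}\overline{r_{D-1}}=1$. Taking $n=D-1$ yields $g_{D-1}=g_1$, that is, $r_{D-2}=r_0$. If $W\ge3$, it follows that

$$r_{W-3}\overline{r_0}=r_{N-3}\overline{r_{D-2}}=1.$$

Together with (V.4), this says that the lag $W-3$ is rigid. By Step 1, $r$ has period two. If $W=2$, the same conclusion follows directly from (V.2).

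Since $r_0\ne r_1$ and $r_D=r_0$, the number $D$ is even. This proves part 1 for $d=1$.

Because $G_1=0$, the number $a$ is the linear coefficient of $X_k$. Hence $r_{W-2}\overline{r_0}=b/a$ depends only on $(x,w)$. As $r_{W-2}$ is $r_0$ or $r_1$ according to the parity of $W$, this relation and (V.4) fix $(r_0,r_1)$ up to a common unimodular factor. All solutions with nonconstant $r$ are therefore equivalent, which proves part 3.

**Step 3:** We prove part 2, first for $d=1$. Put $q=2$ if $N,W$ are both even, and $q=i$ if both are odd. For $M\in\{N,W\}$, let $e^M=[1,\dots,1]$ and $v^M=[1,q,1,q,\dots]$ have length $M$. Denote their lag polynomials by $E^M_k$ and $V^M_k$.

For $0\le k<W$, the $M-k$ coefficients of $V_k^M$ alternate between two values $c_0,c_1$. These are $1,|q|^2$ for even $k$ and $q,\bar q$ for odd $k$. Our choice of $q$ makes $c_0=c_1$ whenever $M-k$ is odd. In all cases,

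$$V_k^M/E_k^M=(c_0+c_1z)/(1+z),$$

so $E_k^NV_k^W=V_k^NE_k^W$. Thus $(x,h)=(e^N,v^W)$ and $(\tilde x,\tilde h)=(v^N,e^W)$ have the same measurements. They are inequivalent because $v^N$ is not a geometric sequence. For $d>1$, extend these signals as constants along the other axes of their boxes.

**Step 4:** We prove part 1 by induction on $d$. Write $n=(j,n')$, $k=(k_1,k')$, $z=(z_1,z')$ and $D=N_1-W_1$.

Setting $k_1=0$ and $z_1=0$ in (II.3) gives the measurements of the faces $x[0,\cdot]$, $h[0,\cdot]$. Setting $k'=0$ and $z'=0$ gives those of the lines $x[\cdot,0]$, $h[\cdot,0]$. The face and the line meet only at the origin. After one trivial ambiguity, the solution therefore coincides with $(x,h)$ on both.

Fix $k'$ in the face of the window's box and set $z'=0$. For every $k_1$, the product

$$\Big(\sum_jx[j+k_1,k']\overline{x[j,0]}z_1^j\Big)\Big(\sum_jh[j+k_1,k']\overline{h[j,0]}z_1^j\Big)$$

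is the same for both pairs. Its constant coefficients for $k_1\ge0$ and its leading coefficients for $k_1\le0$ show that

$$\frac{\tilde x[j,k']}{x[j,k']}=\frac{h[j,k']}{\tilde h[j,k']}=\frac{\tilde x[j+D,k']}{x[j+D,k']},\qquad0\le j<W_1.$$

For $k_1=1-W_1$, the second factor is a monomial common to both pairs. Hence $\tilde x[j,k']=x[j,k']$ for $0\le j\le D$, and all the displayed ratios equal one. Thus $\tilde h=h$.

Finally, cancel $H_k\neq0$ from (II.3) for each coordinate vector $k$. We get $\tilde x[n+k]\overline{\tilde x[n]}=x[n+k]\overline{x[n]}$. Since $\tilde x[0]=x[0]$, it follows that $\tilde x=x$. ∎

### B. Proof of Corollary III.3

Suppose that a pair has the correct intensity functions for sections $0,\dots,m$. We claim that, up to equivalence, its entries of index at most $m$ have only finitely many possible values.

These sections give the coefficient of $z^n$ in $X_kH_k$ whenever $n+k\le m$. Let $a_k$ and $b_k$ be the ratios of the linear to the constant coefficient in $X_k$ and $H_k$. For $k<\min(m,W-1)$, arguing as in Step 0 above, the number $g=r_k\overline{r_0}$ satisfies

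$$a_kg+b_k/g=a_k+b_k.$$

So $g$ has at most two possible values, and a modulation makes $r_0>0$. The later entries of $\tilde x$ are fixed successively by (V.2). This proves the claim.

Section $m+1$ involves at most two new entries. Its intensity function therefore ranges over a semialgebraic family of dimension at most $p$, where $p=4$, $2$ or $0$ in the three ranges of the statement. This family depends only on $(x,w)$ and $m$.

We conclude by a dimension count in the spirit of [12]. An incorrect member of the family agrees with the true intensity at finitely many points of the unit circle. The $(p+1)$-tuples at which some incorrect member agrees therefore form a semialgebraic set of dimension at most $p$, which is a null set.

The intensity of section $0$ is constant. By induction on $m$, the samples almost surely force all intensity functions to be correct, and Theorem III.2 applies. ∎

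### C. Proof of Theorem III.5

At $\tau=0$, identity (II.3) reads $|\tilde x|^2*|\tilde w|^2=|x|^2*|w|^2$. The support of a convolution of nonnegative functions is the closure of the sum of their supports. After a shift, the supports of $\tilde x$ and $\tilde w$ therefore both begin at $0$.

The next proposition starts the recursion. Its proof is deferred to Appendix B.

**Proposition V.1.** *Let $x,w$ have regular edges, and let $(\tilde x,\tilde w)$ be a solution whose two supports begin at $0$. Then $(\tilde x,\tilde w)$ is equivalent to a pair that coincides with $(x,w)$ on $(-\infty,\varepsilon)$ for some $\varepsilon>0$.*

The theorem follows from Propositions V.1 and IV.1. ∎

### D. Proof of Proposition IV.1

**Step 0:** Let $\alpha,\beta$ be the orders of the edges of $x,h$. We make two normalizations by applying the same trivial ambiguity to both pairs. First, $\gamma:=\beta-\alpha\ge0$. Second, if $x/h=Ce^{i\xi s}$ near $0$ with $\xi$ real, then $x=h$ near $0$.

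Let $b\in(0,\infty]$ be maximal such that $(\tilde x,\tilde h)$ or $(\tilde h,\tilde x)$ coincides with $(x,h)$ on $(-\infty,b)$. We may assume that the former does. Let $T=\sup(\operatorname{supp}x\cup\operatorname{supp}h)$.

If $b\ge T$, the identity $\|\tilde x\|_2\|\tilde h\|_2=\|x\|_2\|h\|_2$ leaves no mass beyond $T$, and we are done. Suppose that $b<T$, and put

$$\phi(s)=(\tilde x-x)(b+s),\qquad\psi(s)=(\tilde h-h)(b+s).$$

These functions do not both vanish near $0$. We will derive a contradiction.

Write (II.3) as $(\tilde X_\tau-X_\tau)*\tilde H_\tau+X_\tau*(\tilde H_\tau-H_\tau)=0$ and evaluate it at $b-\tau+t$. For $0<\tau<b$ and almost every $0<t<\min(\tau,b-\tau)$, we obtain

$$\int_0^t\Big[\phi(s)\overline{x(b-\tau+s)}\,H_\tau(t-s)+\psi(s)\overline{h(b-\tau+s)}\,X_\tau(t-s)\Big]ds=0.\tag{V.5}$$

**Step 1:** We turn (V.5) into a system with smooth kernels. Choose $\varepsilon<b/2$ so that $x=s^\alpha x_0$ and $h=s^\beta h_0$ on $(0,2\varepsilon)$, with $x_0,h_0$ smooth and zero-free on $[0,2\varepsilon]$. On $U=(0,\varepsilon)\cup(b-\varepsilon,b)$, define

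$$m_1(\tau)=\overline{x(b-\tau)}h(\tau),\qquad m_2(\tau)=\overline{h(b-\tau)}x(\tau)=\overline{m_1(b-\tau)}.$$

Since $x$ and $h$ have no common gap, $m_1$ and $m_2$ do not both vanish on any subinterval of $U$. By the symmetry above, neither vanishes identically on $U$.

For a complex test function $\varphi\in C_c^\infty(U)$, let

$$M_1(s,a)=\int\varphi(\tau)\overline{x(b-\tau+s)}h(\tau+a)\,d\tau,$$

and define $M_2$ by interchanging $x$ and $h$. If $\varphi$ is supported in the left or the right component of $U$, then $M_1$ equals, respectively,

$$\int\varphi(\tau+s)\overline{x(b-\tau)}h(\tau+s+a)\,d\tau\qquad\text{or}\qquad\int\varphi(\tau-a)\overline{x(b-\tau+s+a)}h(\tau)\,d\tau.\tag{V.6}$$

Here $s$ and $a$ occur only in smooth factors. So $M_1,M_2$ are smooth near $(0,0)$, however rough the signals are near $b$. Moreover,

$$M_j(0,0)=\int\varphi m_j,\qquad(\partial_s-\partial_a)M_j(0,0)=\int\varphi'm_j.\tag{V.7}$$

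Integrating (V.5) against $\varphi$ gives, for small $t$ and with $a=t-s$,

$$\int_0^t\Big[a^\beta\overline{h_0(a)}M_1(s,a)\phi(s)+a^\alpha\overline{x_0(a)}M_2(s,a)\psi(s)\Big]ds=0.\tag{V.8}$$

Choose $\varphi$ with $\int\varphi m_2\neq0$, and regard (V.8) as an equation for $\psi$. By Lemma A.1 and fact (F2) of Appendix A, it has at most one integrable solution near $0$. By the same two results, it has a solution of the form $I^\gamma\psi_1$ with $\psi_1$ integrable, where $I^\gamma$ denotes fractional integration. Hence $\psi=I^\gamma\psi_1$ near $0$.

Put $u_1=\Gamma(\beta+1)\overline{h_0(0)}\,\phi$ and $u_2=\Gamma(\alpha+1)\overline{x_0(0)}\,\psi_1$. Apply Lemma A.1 to both terms of (V.8) and cancel $I^{\beta+1}$. For every $\varphi$ and almost every small $t$, we get

$$\sum_{j=1}^2\Big[M_j(t,0)u_j(t)+\int_0^tK_j(s,t-s)u_j(s)\,ds\Big]=0,\tag{V.9}$$

with smooth kernels $K_j$. If $M_1(0,0)=M_2(0,0)=0$, then at the origin

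$$K_1=(\beta+1)\partial_aM_1,\qquad K_2=\big(\gamma\partial_s+(\alpha+1)\partial_a\big)M_2.\tag{V.10}$$

**Step 2:** Suppose that $m_1,m_2$ are linearly independent on $U$. Two choices of $\varphi$ then turn (V.9) into a system with an invertible leading matrix. By (F2), $u_1=u_2=0$ near $0$, a contradiction.

Hence $m_1=cm_2$ on $U$ with $c\neq0$, and $m_1$ vanishes on no subinterval of $U$. Put $J(t)=\int_0^t|u_1|$, and use (V.9) with $\int\varphi m_2=1$. One integration gives $\int_0^t|u_2|\le CJ(t)$ for small $t$, and then

$$|u_2(t)+cu_1(t)|\le C\big(t|u_1(t)|+J(t)\big).\tag{V.11}$$

In particular, $u_1$ does not vanish near $0$.

**Step 3:** We show that $x=h$ near $0$. Let $\mathcal V=\{\varphi:\int\varphi m_1=0\}$. For $\varphi\in\mathcal V$, substituting (V.11) into (V.9) gives

$$\Big|P\,t\,u_1(t)+Q\int_0^tu_1\Big|\le C\big(t^2|u_1(t)|+tJ(t)\big),\tag{V.12}$$

where $P=\partial_s(M_1-cM_2)(0,0)$ and $Q=(K_1-cK_2)(0,0)$.

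Put $\kappa=x'/x-h'/h$ on $(0,\varepsilon)$. Define $\ell$ on $U$ by $\ell(\tau)=-\kappa(\tau)$ and $\ell(b-\tau)=\overline{\kappa(\tau)}$ for $0<\tau<\varepsilon$. By (V.7), we also have $P=\partial_a(M_1-cM_2)(0,0)$. Differentiating (V.6) and using (V.10), we find

$$P=\int\varphi\,\ell\,m_1,\qquad Q=(\beta+1)P-\gamma\int\varphi'm_1.$$

Suppose that the linear functional $P$ is not zero on $\mathcal V$. By (V.12) and Lemma A.2, $\operatorname{Re}(Q/P)<0$ whenever $P\ne0$. The quotient of two independent linear functionals takes every complex value, so $Q=-\lambda P$ on $\mathcal V$ for a constant $\lambda$ with $\operatorname{Re}\lambda>0$.

If $\gamma=0$, this contradicts $Q=(\beta+1)P$. If $\gamma>0$, it means that for some constant $\zeta$,

$$\gamma m_1'=\big(\zeta-(\beta+1+\lambda)\ell\big)m_1$$

as distributions on $U$. Near $0$ we have $\ell(\tau)=\gamma/\tau+O(1)$. Since $m_1$ is not zero there, $|m_1(\tau)|$ is comparable to $\tau^{-(\beta+1+\operatorname{Re}\lambda)}$. This contradicts $m_1\in L^1$.

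Therefore $P=0$ on $\mathcal V$, so $\ell m_1$ is a constant multiple of $m_1$. As $\ell$ is continuous, it is constant on $U$. Comparing the two components shows that $\kappa$ is a purely imaginary constant. Thus $\gamma=0$, and $x=h$ on $(0,\varepsilon)$ by Step 0.

**Step 4:** The relation $m_1=cm_2$ now says that $\bar x=c\bar h$ on $(b-\varepsilon,b)$. Take $\varphi$ supported in $(0,\varepsilon)$ with $\int\varphi m_2=1$. Then $M_1=cM_2$ near the origin, so (V.8) is a homogeneous equation for $c\phi+\psi$. By Lemma A.1 and (F2), $\psi=-c\phi$ on some interval $(0,\eta)$. In particular $0\in\operatorname{supp}\phi$. On $(0,\min(\eta,\tau,b-\tau))$, equation (V.5) becomes

$$\big[\phi\cdot(\bar x-c\bar h)(b-\tau+\cdot)\big]*H_\tau=c\big[\phi\cdot\bar h(b-\tau+\cdot)\big]*(X_\tau-H_\tau).\tag{V.13}$$

We will use the following observation. If $\phi\cdot f(\theta+\cdot)$ vanishes on a fixed interval $(0,\eta')$ for all $\theta$ in an open interval, then $f$ vanishes on the latter interval. This follows from Fubini's theorem and $0\in\operatorname{supp}\phi$.

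Let $\sigma,\sigma'\in[\varepsilon,b]$ be maximal such that $x=h$ on $(0,\sigma)$ and $\bar x=c\bar h$ on $(b-\sigma',b)$. Below, $\eta'>0$ is sufficiently small.

*Case 1: $\sigma'<\sigma$.* For $\tau\in(\sigma',\sigma'+\eta')$, the right side of (V.13) vanishes on $(0,\eta')$. The support of $H_\tau$ begins at $0$, because $x=h$ near $\tau$ and there is no common gap. By Titchmarsh's theorem (F1), the bracket on the left vanishes on $(0,\eta')$. The observation gives $\bar x=c\bar h$ on $(b-\sigma'-\eta',b-\sigma')$, contradicting the maximality of $\sigma'$.

*Case 2: $\sigma\le\sigma'$ and $\sigma<b$.* For $\tau\in(\sigma-\eta',\sigma)$, the left side vanishes on $(0,2\eta')$. The support of $X_\tau-H_\tau$ begins at $\sigma-\tau<\eta'$. By (F1), the bracket on the right vanishes on $(0,\eta')$. Hence $h=0$ on $(b-\sigma,b-\sigma+\eta')$. Since $\bar x=c\bar h$ there, this is a common gap, a contradiction.

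*Case 3: $\sigma=\sigma'=b$.* Here $x=h$ on $(0,b)$ and $c=1$, so $\tilde x+\tilde h=x+h$ on $(0,b+\eta)$. Consequently $\tilde X_b+\tilde H_b=X_b+H_b$ near $0$. Together with (II.3) at $\tau=b$, this gives

$$(\tilde X_b-X_b)*(\tilde X_b-H_b)=0\quad\text{near }0.$$

By (F1), $(\tilde x,\tilde h)$ equals $(x,h)$ or $(h,x)$ on an interval to the right of $b$. As $x=h$ on $(0,b)$, either alternative contradicts the maximality of $b$. ∎

## References

[1] T. Bendory, D. Edidin and Y. C. Eldar, "Blind phaseless short-time Fourier transform recovery," arXiv:1808.07414, 2018.

[2] P. Thibault, M. Dierolf, O. Bunk, A. Menzel and F. Pfeiffer, "Probe retrieval in ptychographic coherent diffractive imaging," *Ultramicroscopy*, vol. 109, 2009.

[3] R. Trebino, *Frequency-Resolved Optical Gating: The Measurement of Ultrashort Laser Pulses*. Kluwer, 2000.

[4] S. H. Nawab, T. F. Quatieri and J. S. Lim, "Signal reconstruction from short-time Fourier transform magnitude," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 31, 1983.

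[5] Y. C. Eldar, P. Sidorenko, D. G. Mixon, S. Barel and O. Cohen, "Sparse phase retrieval from short-time Fourier measurements," *IEEE Signal Process. Lett.*, vol. 22, 2015.

[6] B. C. McCallum and J. M. Rodenburg, "Simultaneous reconstruction of object and aperture functions from multiple far-field intensity measurements," *J. Opt. Soc. Am. A*, vol. 10, 1993.

[7] T. Bendory, P. Sidorenko and Y. C. Eldar, "On the uniqueness of FROG methods," arXiv:1701.02831, 2017.

[8] T. Bendory, C.-Y. Cheng and D. Edidin, "Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform," arXiv:2112.02836, 2021.

[9] A. Fannjiang and P. Chen, "Blind ptychography: uniqueness and ambiguities," arXiv:1806.02674, 2018.

[10] A. Bonami, G. Garrigós and P. Jaming, "Discrete radar ambiguity problems," arXiv:math/0509031, 2005.

[11] B. Seifert, H. Stolz and M. Tasche, "Nontrivial ambiguities for blind frequency-resolved optical gating and the problem of uniqueness," *J. Opt. Soc. Am. B*, vol. 21, 2004.

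[12] R. Balan, P. Casazza and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, vol. 20, 2006.

[13] E. C. Titchmarsh, "The zeros of certain integral functions," *Proc. London Math. Soc.*, vol. 25, 1926.

[14] A. Erdélyi, *Asymptotic Expansions*. Dover, 1956.

## Appendix

### A. Necessary background on Volterra equations

We use three standard facts.

- **(F1)** *Titchmarsh's theorem* [13]. If $f,g\in L^1(0,\eta)$ and $f*g=0$ on $(0,\eta)$, then $f=0$ on $(0,\eta_1)$ and $g=0$ on $(0,\eta_2)$ for some $\eta_1,\eta_2\ge0$ with $\eta_1+\eta_2\ge\eta$.
- **(F2)** Let $A$ and $K$ be continuous and matrix-valued, with $A(0)$ invertible. By the Neumann series, $u\mapsto A(t)u(t)+\int_0^tK(s,t)u(s)\,ds$ is a bijection of $L^1(0,\eta)$ for small $\eta$.
- **(F3)** *Endpoint asymptotics* [14, §2.8]. If $f=s_+^\alpha f_0$ with $f_0\in C_c^\infty(\mathbb R)$ and $\alpha\ge0$, then $|\omega|^{\alpha+1}\hat f(\omega)\to\Gamma(\alpha+1)e^{\mp i\pi(\alpha+1)/2}f_0(0)$ as $\omega\to\pm\infty$.

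For $\nu>0$, let $I^\nu u=u*s_+^{\nu-1}/\Gamma(\nu)$, and let $I^0$ be the identity. These operators are injective and satisfy $I^\nu I^\gamma=I^{\nu+\gamma}$.

**Lemma A.1.** *Let $\nu>0$ and $\gamma\ge0$, and let $k(s,a)$ be smooth near $(0,0)$. There is a smooth $K$ with $K(0,0)=(\gamma\partial_s+\nu\partial_a)k(0,0)$ such that, for integrable $u$ and small $t$,*

$$\int_0^t\frac{(t-s)^{\nu-1}}{\Gamma(\nu)}k(s,t-s)\,I^\gamma u(s)\,ds=I^{\nu+\gamma}v(t),$$

*where $v(t)=k(t,0)u(t)+\int_0^tK(s,t-s)u(s)\,ds$.*

*Proof.* First let $\gamma=0$. Write $k=k(s,0)+ak_1(s,a)$ and fix an integer $n>\nu$. Acting in the variable $a$, we have

$$I^{n-\nu}[a^\nu k_1]=\frac{a^n}{\Gamma(n-\nu)}\int_0^1(1-\theta)^{n-\nu-1}\theta^\nu k_1(s,\theta a)\,d\theta.$$

Hence $K=\partial_a^nI^{n-\nu}[a^\nu k_1]/\Gamma(\nu)$ is smooth. It satisfies $I^\nu K=a^\nu k_1/\Gamma(\nu)$ and $K(0,0)=\nu k_1(0,0)$. Fubini's theorem gives the identity.

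For $\gamma>0$, Fubini's theorem reduces the left side to the previous case. The order $\nu$ is replaced by $\nu+\gamma$, and $k$ by the average of $k(s+\theta a,(1-\theta)a)$ against the $\mathrm{Beta}(\gamma,\nu)$ density. That density has mean $\gamma/(\gamma+\nu)$, which gives the stated value of $K(0,0)$. ∎

**Lemma A.2.** *Let $u$ be integrable, $J(t)=\int_0^t|u|$ and $\operatorname{Re}\lambda\le0$. If*

$$\Big|tu(t)-\lambda\int_0^tu\Big|\le C\big(t^2|u(t)|+tJ(t)\big)$$

*for almost every small $t$, then $u=0$ near $0$.*

*Proof.* Put $\Phi=\int_0^tu$ and $e=tu-\lambda\Phi$. For small $t$ the hypothesis gives $t|u|\le CJ$, and then $|e|\le CtJ$. We have $(t^{-\lambda}\Phi)'=t^{-\lambda-1}e$, and $t^{-\lambda}\Phi\to0$ as $t\to0$. Therefore

$$|\Phi(t)|\le C\int_0^t(t/s)^{\operatorname{Re}\lambda}J(s)\,ds\le CtJ(t).$$

Thus $|u|\le CJ$, and Gronwall's inequality completes the proof. ∎

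### B. Proof of Proposition V.1

At high frequencies, the edge of one signal acts as a point gate on the other. We use this to recover the two moduli, and then recover the phases by a positivity argument.

Let $\alpha\le\beta$ be the orders of the edges of $x$ and $w$, after a swap if necessary. Put $p=\alpha+1$ and $\langle\omega\rangle=1+|\omega|$. The number $\varepsilon>0$ may decrease from line to line.

Sections at $t<\varepsilon$ involve only values on $(0,\varepsilon)$. We may therefore multiply all four signals by smooth cutoffs equal to one near $0$, keeping $|\tilde Y|=|Y|$ for $t<\varepsilon$. In particular, we assume that $x=s_+^\alpha x_0$ and $w=s_+^\beta w_0$ with $x_0,w_0\in C_c^\infty$.

**Step 1 (Fourier decay):** The Fourier transform of $Y(\omega,\cdot)$ is $\hat x(\omega+\zeta)\hat w(\zeta)$. By (F3), $\|Y(\omega,\cdot)\|_2\le C\langle\omega\rangle^{-p}$.

Let $\chi_0\in C_c^\infty(-\varepsilon,\varepsilon)$ equal one on $[0,\varepsilon/2]$. The Fourier transform of $\tilde x(s)\tilde w(s')\chi_0(s+s')$ is

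$$\int\chi_0(t)\tilde Y(\omega-\omega',t)e^{-i\omega't}\,dt=O\big(\langle\omega-\omega'\rangle^{-p}\big).$$

Let $\chi\in C_c^\infty(-\varepsilon/4,\varepsilon/4)$ equal one near $0$. Multiplication by $\chi(s)\chi(s')$ convolves this transform with a Schwartz function, so

$$|\widehat{\chi\tilde x}(\omega)|\,|\widehat{\chi\tilde w}(\omega')|\le C\langle\omega-\omega'\rangle^{-p}.$$

Neither factor vanishes identically. After replacing $\tilde x,\tilde w$ by $\chi\tilde x,\chi\tilde w$, both Fourier transforms are $O(\langle\omega\rangle^{-p})$. By compactness of the supports, so are their derivatives.

**Step 2 (the high-frequency limit):** By the Arzelà–Ascoli theorem, there are $\omega_j\to+\infty$ such that the Fourier transforms of

$$\omega_j^pe^{-i\omega_js}\tilde x(s)\qquad\text{and}\qquad\omega_j^pe^{i\omega_js}\tilde w(s)$$

converge pointwise to bounded functions. These transforms are uniformly $O(\langle\zeta\rangle^p)$. Hence the limits are $\hat\mu$ and $\hat\nu$, for distributions $\mu,\nu$ compactly supported in $[0,\infty)$.

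For real $\xi$, put $A_\xi=(e^{-i\xi s}\mu)*\tilde w$ and $B_\xi=\tilde x*(e^{i\xi s}\nu)$. Split the Fourier transform of $\tilde Y(\omega_j+\xi,\cdot)$ at $\zeta=-\omega_j/2$ and apply dominated convergence to each part. In $L^2(dt)$, this gives

$$\omega_j^p\tilde Y(\omega_j+\xi,t)=A_\xi(t)+e^{-i(\omega_j+\xi)t}B_\xi(t)+o(1).$$

By (F3), the same formula holds for $Y$, with $c_1w$ and $c_2x$ in place of $A_\xi$ and $B_\xi$. Here $|c_1|=\Gamma(p)|x_0(0)|$. Also $|c_2|=\Gamma(p)|w_0(0)|$ if $\alpha=\beta$, and $c_2=0$ otherwise.

Now compare squared moduli on $(0,\varepsilon)$. By the Riemann–Lebesgue lemma, the oscillating and non-oscillating terms agree separately. This fixes $|A_\xi|^2+|B_\xi|^2$ and $A_\xi\overline{B_\xi}$. Therefore, as unordered pairs,

$$\{|A_\xi(t)|,|B_\xi(t)|\}=\{|c_1w(t)|,|c_2x(t)|\}\quad\text{for a.e. }t<\varepsilon.\tag{B.1}$$

**Step 3 (the limits are point masses):** Bernstein's inequality for $\hat\mu$ gives $\|\partial_\xi^nA_\xi\|_2\le CR^n$ for some $R$. Thus, for almost every $t$, the Taylor series of $A_\xi(t)$ in $\xi$ defines an entire function of exponential type.

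By (B.1), its modulus takes at most two values at rational $\xi$, so it is constant on $\mathbb R$. Such an entire function is either zero or zero-free. Hadamard's factorization gives

$$A_\xi(t)=c(t)e^{-ia(t)\xi},\qquad t<\varepsilon,$$

with $a$ real, $c$ bounded, and $c(t)=0$ for $t<0$.

By Fourier inversion, $((\varphi\mu)*\tilde w)(t)=c(t)\varphi(a(t))$ for test functions $\varphi$. So on $\{t<\varepsilon\}$, the distribution $\mu(s)\tilde w(t-s)$ is a finite measure carried by the graph $s=a(t)$. Test it against $\varphi(s)\psi(t-s)$, where $\psi$ is supported near $0$ and $\int\psi\tilde w\neq0$. This shows that $\mu$ is a measure near $0$.

On that neighborhood, for almost every $t<\varepsilon$, the measure $|\tilde w(t-s)|\,|\mu|(ds)$ is carried by one point. Consequently,

$$\int_{-\infty}^\varepsilon|\tilde w(t-s_1)\tilde w(t-s_2)|\,dt=0$$

for $|\mu|\otimes|\mu|$-almost all $s_1\ne s_2$. But this integral is continuous in $(s_1,s_2)$ and positive at $(0,0)$. Hence $\mu$ has at most one support point near $0$. On a smaller neighborhood it is a constant $\tilde c_1$, possibly zero, times the Dirac mass at $0$. The same holds for $\nu$, with a constant $\tilde c_2$.

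**Step 4 (the moduli):** Put $u=|c_1w|^2$, $v=|c_2x|^2$, $\tilde u=|\tilde c_1\tilde w|^2$ and $\tilde v=|\tilde c_2\tilde x|^2$. Near $0$, (B.1) says that $\{\tilde u,\tilde v\}=\{u,v\}$ pointwise. By (II.3),

$$\tilde u*\tilde v=|\tilde c_1\tilde c_2|^2\,|x|^2*|w|^2,\qquad\text{where}\quad|x|^2*|w|^2\sim Ct^{2\alpha+2\beta+1},\quad C>0.$$

If $\alpha=\beta$, all four functions are asymptotic to the same positive multiple of $s^{2\alpha}$. Then $\tilde u*\tilde v\sim u*v$, so $|\tilde c_1\tilde c_2|=|c_1c_2|$. If $\alpha<\beta$, then $v=0$ and $\tilde u*\tilde v=O(t^{4\beta+1})$, so $\tilde c_1\tilde c_2=0$.

In both cases $\tilde u*\tilde v=u*v$ and $\tilde u+\tilde v=u+v$ near $0$. It follows that $(\tilde u-u)*(\tilde v-u)=0$ near $0$, and by (F1) one of $\tilde u,\tilde v$ equals $u$ there. After a swap and a scaling of the solution, $|\tilde w|=|w|$ near $0$. Then (II.3) at $\tau=0$ and (F1) give $|\tilde x|=|x|$ near $0$.

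**Step 5 (regularity of the phases):** Write $\tilde x=\chi_1x$ and $\tilde w=\chi_2w$ on $(0,\varepsilon)$, with $|\chi_j|=1$. For $\tau,t>0$ with $\tau+t<\varepsilon$, put $s'=t-s$ and

$$Z=\chi_1(s+\tau)\overline{\chi_1(s)}\;\overline{\chi_2(s'+\tau)}\chi_2(s').$$

All four signals are now bounded near $0$, so (II.3) holds there pointwise:

$$\int_0^tX_\tau(s)H_\tau(s')\,(Z-1)\,ds=0.\tag{B.2}$$

Write $X_\tau(s)H_\tau(s')=Ke^{i\Theta}$ with $K>0$. The phases of $x$ and $w$ are smooth up to the edge. Hence $|\Theta-\Theta_0|\le C\tau t$, where $\Theta_0$ is the value of $\Theta$ at $s=0$. Since $|Z|=1$, expanding the squares and using (B.2) gives

$$\int_0^tK\,|e^{i\Theta}Z-e^{i\Theta_0}|^2ds=\int_0^tK\,|e^{i\Theta}-e^{i\Theta_0}|^2ds.$$

Therefore $\int_0^tK|Z-1|^2\le C\tau^2t^2\int_0^tK$.

For $\tau\le t$ we have $K\le Ct^{2\alpha+2\beta}$, with a matching lower bound where $s,s'\ge t/5$. Integrating in $t$, we obtain, for small $r$ and $\tau<r$,

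$$\iint_{(r,4r)^2}|Z-1|^2\,ds\,ds'\le C\tau^2r^4.$$

This bounds the difference quotients of $\chi_1(s)\overline{\chi_2(s')}$ in the direction $(1,1)$. Its derivative in that direction is therefore in $L^2((r,4r)^2)$. Testing in one variable shows that $\chi_1,\chi_2\in H^1_{\rm loc}(0,\varepsilon)$. So $\chi_j=e^{i\delta_j}$ with $\delta_j$ real, and

$$\iint_{(r,4r)^2}|\delta_1'(s)-\delta_2'(s')|^2\,ds\,ds'\le Cr^4.$$

Let $\xi_r$ be the mean of $\delta_2'$ on $(r,4r)$. Then $\|\delta_j'-\xi_r\|_{L^2(r,4r)}\le Cr^{3/2}$ for $j=1,2$, and so $|\xi_r-\xi_{r/2}|\le Cr$. Along dyadic $r\to0$, we thus have $\xi_r=\xi+O(r)$ for some real $\xi$.

A modulation of the solution makes $\xi=0$, and then $\int_0^r|\delta_j'|^2\le Cr^3$. After adjusting two constant phases, $\delta_j(s)=O(s^2)$.

**Step 6 (the phases):** Divide (B.2) by $\int_0^tK$ and let $t\to0$. This gives $e^{i(\delta_1-\delta_2)(\tau)}=1$, so $\delta_1=\delta_2=:\delta$ by continuity. Now $Z=e^{i\Omega}$, where $\Omega$ is antisymmetric in $(s,s')$. At every $\tau$ where $\delta$ is differentiable,

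$$\Omega=\delta(s+\tau)-\delta(s'+\tau)-\delta(s)+\delta(s')=\delta'(\tau)(s-s')+o(t).$$

If $\alpha\ne\beta$, the leading term of (B.2) as $t\to0$ is a nonzero multiple of

$$\delta'(\tau)\int_0^ts^\alpha(s')^\beta(s-s')\,ds.$$

The integral equals $(\alpha-\beta)t^{\alpha+\beta+2}$ times a positive constant. Hence $\delta'=0$ almost everywhere, so $\delta=0$ and we are done.

Let $\alpha=\beta$. Write $x=qe^\rho$ and $h=qe^{-\rho}$, with $\rho$ analytic near $0$. Then $X_\tau(s)H_\tau(s')=Ee^\Lambda$, where

$$E=q(s+\tau)\overline{q(s)}\,q(s'+\tau)\overline{q(s')},\qquad\Lambda=\rho(s+\tau)-\rho(s'+\tau)+\overline{\rho(s)}-\overline{\rho(s')}.$$

Since $E$ is symmetric and $\Lambda$ is antisymmetric, (B.2) becomes

$$\int_0^tE\,\big[\cosh(\Lambda+i\Omega)-\cosh\Lambda\big]\,ds=0.\tag{B.3}$$

We have $\Lambda=\ell(\tau)(s-s')+O(t^2)$, where $\ell=\rho'+\overline{\rho'(0)}$. The leading term of (B.3) as $t\to0$ gives

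$$(\ell+i\delta')^2=\ell^2\quad\text{almost everywhere}.\tag{B.4}$$

Thus $\delta'=0$ wherever $\operatorname{Re}\ell\neq0$. By analyticity, we are done unless $\operatorname{Re}\ell\equiv0$, in which case $\operatorname{Re}\rho$ is constant.

In that case, apply one scaling and modulation to both pairs so that $\rho=i\theta$, with $\theta$ real and $\theta'(0)=0$. This does not change $\delta$. Put $\tilde\theta=\theta+\delta$, so that $\tilde x=qe^{i\tilde\theta}$ and $\tilde h=qe^{-i\tilde\theta}$. By (B.4), $(\tilde\theta')^2=(\theta')^2$, and in particular $\tilde\theta$ is Lipschitz.

Divide (B.3) by $\tau^2$ and let $\tau\to0$. With $F=|q|^2$, dominated convergence gives

$$\int_0^tF(s)F(s')\Big[\big(\tilde\theta'(s)-\tilde\theta'(s')\big)^2-\big(\theta'(s)-\theta'(s')\big)^2\Big]ds=0.$$

The squares of the derivatives cancel, leaving $(F\tilde\theta'-F\theta')*(F\tilde\theta'+F\theta')=0$ near $0$. By (F1), either $\tilde\theta'=\theta'$ near $0$ or $\tilde\theta'=-\theta'$ near $0$. In the first case $\delta=0$. In the second, $(\tilde x,\tilde h)$ equals $(h,x)$ near $0$ up to constant phases, which is a swap. ∎
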